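# How Much of Distributed Optimization Is a Waste of Time: The Limits of Importance Sampling and How to Reach Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ workers minimize a regularized sum of smooth convex functions of $m$ blocks of variables, the first-order information forms an $n\times m$ array of partial gradients. We determine how often each entry of this array has to be read. We allow arbitrary smoothness constants for each worker along each set of blocks, and arbitrary block smoothness constants for the strongly convex objective. The answer is one explicit condition on the $nm$ evaluation counts. In high dimension, it is necessary for randomized methods up to an absolute constant. It is sufficient up to a factor $O(\sqrt{\log\kappa})$, where $\kappa$ is the condition number. Moreover, up to a factor $\kappa^{o(1)}$, any counts that satisfy it can be met within the $\sqrt\kappa$ iterations of accelerated gradient descent. This determines the optimal iteration complexity for every choice of sampling ratios.

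## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x).\tag{1}$$
Worker $i$ owns the smooth convex function $f_i$. The master owns a smooth convex regularizer $R$, which may be non-separable or zero. The objective is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The coordinates are split into $m$ blocks, and we call the partial gradient $\nabla_jf_i$ *entry* $(i,j)$.

Mishchenko, Hanzely and Richtárik [1] showed that gradient descent (GD) reads far more entries than it needs. Its rate survives when each worker independently samples a fraction $1/n$ of its blocks. They left open how to sample non-uniformly when more is known about smoothness, and how to accelerate their variance reduced methods. Behind both lies a question that a comparison with GD cannot answer: *how often must each entry be read, by any method?*

### 1.1 From independent to shared sampling and back

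Two mechanisms for skipping entries are known.

The first is *independent* sampling with variance reduction. It has been accelerated [2, 3, 4, 5] and extended to non-uniform probabilities [6, 7]. If every $f_i$ is $L$-smooth and $\mu$-strongly convex, ADIANA [5, 8] with random block sparsification reads each entry about $1+\sqrt{\kappa/n}$ times. Here and below, informal counts omit the factor $\log(1/\varepsilon)$.

The second is *shared* sampling, or coordinate descent, in which all workers evaluate the same block. If $f$ is $\ell_j$-smooth along block $j$, then $\sqrt{\ell_j/\mu}$ readings suffice [9], but the blocks are visited one at a time. Minibatch variants [10, 11] that sample a fraction $\tau$ of the blocks uniformly have iteration bounds of order $\tau^{-1}\sqrt{(\max_j\ell_j+\tau L)/\mu}$ on dense problems.

Some methods sample both functions and blocks [12, 13]. Separate counts for separate parts of a problem have been obtained by sliding [14] and for multiblock saddle-point problems [15]. Lower bounds are known for whole gradients [16], and for linear-span methods with a worst-case compressor [8]. To our knowledge, no published result says which arrays of counts are possible.

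### 1.2 From two sampling rules to one condition

Let $L_i(S)$ be the smoothness constant of $f_i$ along a nonempty set of blocks $S$, and define
$$\kappa_i(S)=\frac1\mu\min\Big\{\frac{L_i(S)}n,\ \min_{j\in S}\ell_j\Big\}.$$
We show that counts $q_{ij}\ge1$ are achievable essentially if and only if
$$\max_{j\in S}q_{ij}\ \ge\ \sqrt{\kappa_i(S)}\qquad\text{for every worker $i$ and every nonempty set $S$.}\tag{2}$$

The condition for worker $i$ does not involve the counts of the other workers. Thus a schedule that is good enough for one worker when all the others evaluate everything remains good enough when they all economize.

### 1.3 Contributions

- We give a single-loop method, MIX, that meets every solution of (2) up to a factor $O(\sqrt{\log\kappa})$ (Sec. 3).
- We give a recursive method, MOVE, that meets every solution of (2) within $\sqrt\kappa$ iterations, both up to $\kappa^{o(1)}$ (Sec. 4).
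- We prove that (2) is necessary, including the factor $\log(1/\varepsilon)$, for adaptive randomized methods with no span assumption (Sec. 5).

| Method | Readings of entry $(i,j)$ | Iterations |
|---|---|---|
| ISEGA [1], all $f_i$ $L$-smooth | $1+\kappa/n$ | $\kappa+n$ |
| ADIANA [5, 8], all $f_i$ $L$-smooth | $1+\sqrt{\kappa/n}$ | $\sqrt\kappa+\sqrt n$ |
| NUACDM [9] | $\sqrt{\ell_j/\mu}$ | $\sum_j\sqrt{\ell_j/\mu}$ |
| MIX, any $q$ satisfying (2) | $q_{ij}\sqrt{\log\kappa}$ | see Theorem 1 |
| MOVE, any $q$ satisfying (2) | $q_{ij}\,\kappa^{o(1)}$ | $\kappa^{1/2+o(1)}$ |
| Lower bound | must satisfy (2) | $\sqrt\kappa$ |

*Table 1: Summary of bounds, without constants and $\log(1/\varepsilon)$.*

## 2 Practical Implications and Limitations

### 2.1 Main limitations

The lower bound needs blocks of high dimension, and it counts partial gradients rather than arbitrary messages. It applies to the class defined by the numbers $L_i(S),\ell_j,L,\mu$. A method that knows entire smoothness matrices may do better. If $R=0$ is promised, we prove necessity only under the extra condition of Theorem 3(iii).

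Our counts are totals over a run, and one iteration may query several points. The constants in MOVE are large, and we report no experiments.

### 2.2 Practical implications

**Heterogeneous hardware.** Each worker can minimize its own cost, with its own price for each block, subject to (2).

**Local finite sums.** Each data point may be treated as a separate function in (1). This gives accelerated methods that sample both data and blocks and do not require $\nabla f_i(x^*)=0$.

**Sparse broadcast.** The aggregated update in [1] is dense. MOVE changes block $j$ of the query point only $\kappa^{o(1)}\sqrt{\ell_j/\mu}$ times, so the broadcast is also sparse when the $\ell_j$ are much smaller than $L$.

## 3 Mixed Sampling

### 3.1 Technical assumptions

Write $x_S$ for $x$ with the blocks outside $S$ set to zero, and $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. We call $\phi$ *$c$-smooth along $S$* if $D_\phi(x+v_S,x)\le\frac c2\|v_S\|^2$ for all $x,v$.

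**Assumption 1.** The functions $R,f_1,\dots,f_n$ are convex and differentiable. Each $f_i$ is $L_i(S)$-smooth along each $S$. The function $f$ is $\mu$-strongly convex, $L$-smooth, and $\ell_j$-smooth along block $j$.

This covers one constant per worker ($L_i(S)=L_i$), coordinate-wise constants ($L_i(S)=\sum_{j\in S}L_{ij}$), and constants read off a smoothness matrix. For $\omega\in\mathbb R^m$, write $\omega(S)=\sum_{j\in S}\omega_j$.

**Assumption 2.** We have $\mu\le\ell_j\le L$ and $L-\mu\le\sum_j(\ell_j-\mu)$. For all $i,S$ there is $\omega\ge0$ with $\omega(S)=L_i(S)$ and $\omega(S')\le L_i(S')$ for all $S'$.

Assumption 2 loses no generality. It can be enforced by lowering the constants without changing the class of problems (Lemma 2), and we adopt it throughout.

In each *iteration*, a method submits a batch of queries that may depend on earlier answers and on a random seed. A query returns $\nabla_jf_i(x)$ or $\nabla R(x)$ at a chosen point. Let $N_{ij}$ be the total number of queries to entry $(i,j)$. For $\varepsilon\le1/2$, the method is *$\varepsilon$-accurate* if its output satisfies $\mathbb E[f(\hat x)-f^*]\le\varepsilon(f(x^0)-f^*)$.

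### 3.2 Budgets

**Definition 1.** A *budget* is an array of numbers $q_{ij}\ge1$. It is *admissible* if (2) holds.

Both algorithms first round each $q_{ij}$ up to a power of two, which preserves admissibility. Put $s_j=\sqrt{\ell_j/\mu}$. Entry $(i,j)$ is *shared* if $q_{ij}\ge s_j$, and *independent* otherwise. Let $\mathcal Q$ be the set of values that $q$ takes on independent entries, and put $K=\max\{1,|\mathcal Q|\}\le1+\log_2\sqrt\kappa$.

### 3.3 MIX

MIX combines the coordinate step of [9] with the negative momentum of [2], in the loopless form of [3]. Coordinate steps and negative momentum were also combined in [13]. We keep one snapshot $w_s$ for each $s\in\mathcal Q$, and use it only for the independent entries with budget $s$. Set
$$\theta=\min_j\min\Big\{\frac1{4\sqrt K s_j},\frac{s_j}\kappa\Big\},\qquad p_j=2\sqrt K\theta s_j,\qquad r_s=2\sqrt K\theta s,$$
$$\beta_s=\frac{r_s-\theta/2}K,\qquad\beta=1-\theta-\sum_{s\in\mathcal Q}\beta_s.$$

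**Algorithm 1 (MIX).** Start with $y=z=w_s=x^0$ and repeat the following steps. All coins are independent.

1. Set $x=\theta z+\beta y+\sum_s\beta_sw_s$.
2. Make each block $j$ *active* with probability $p_j$.
3. For active $j$, set $g_j=\nabla_jR(x)+\frac1n\sum_ig_{ij}$. For a shared entry, $g_{ij}=\nabla_jf_i(x)$. For an independent entry with $q_{ij}=s$,
$$g_{ij}=\nabla_jf_i(w_s)+\frac{s_j}s\,\chi_{ij}\big(\nabla_jf_i(x)-\nabla_jf_i(w_s)\big),\qquad\chi_{ij}\sim\text{Bernoulli}(s/s_j).$$
4. Set $\hat g_j=g_j/p_j$ for active $j$, and $\hat g_j=0$ otherwise.
5. Set $y_j^+=x_j-\frac{p_j}{4K\ell_j}\hat g_j$ for all $j$, and $z^+=\frac1{1+\theta}\big(z+\theta x-\frac\theta\mu\hat g\big)$.
6. For each $s$, set $w_s^+=y$ with probability $r_s$, and $w_s^+=w_s$ otherwise.

The values $\nabla_jf_i(w_s)$ are stored and are recomputed only when $w_s$ is reset.

### 3.4 Convergence of MIX

**Theorem 1.** Let Assumption 1 hold and let $q$ be admissible. After $t$ iterations,
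$$\mathbb E[f(y^t)-f^*]\le4(1-\theta/2)^t\,(f(x^0)-f^*).$$
Hence MIX is $\varepsilon$-accurate after $O(\theta^{-1}\log\frac1\varepsilon)$ iterations, with $\mathbb EN_{ij}=O(\sqrt K\,q_{ij}\log\frac1\varepsilon)$ for all $i,j$.

### 3.5 Optimal budgets

The admissible budgets have a constructive description.

**Corollary 1.** For each worker $i$, choose an ordered set of blocks $J_i$. Let $J_i^{\le j}$ be its initial segment ending at $j$. Put
$$q_{ij}=\max\Big\{1,\sqrt{L_i(J_i^{\le j})/(n\mu)}\Big\}\ \text{ for }j\in J_i,\qquad q_{ij}=s_j\ \text{ for }j\notin J_i.$$
This budget is admissible. Conversely, every admissible budget is entrywise at least one third of a budget of this form.

With one constant per worker, only singletons matter in (2), so there is a unique smallest budget.

**Corollary 2.** If $L_i(S)=L_i$ for all nonempty $S$, then a budget is admissible if and only if $q_{ij}\ge\sqrt{\min\{L_i/n,\ell_j\}/\mu}$ for all $i,j$.

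For example, let $m=n$ and $L_1/n=\ell_1=L=n^4\mu$, and let $L_i/n=\ell_j=2\mu$ for $i,j>1$. MIX then reads $O(n^2)$ entries. By Theorem 3 below, entry $(1,1)$ must be read $\Omega(n^2)$ times. A method that always queries whole gradients $\nabla f_i$, or always queries a block on all workers, therefore reads $\Omega(n^3)$ entries.

## 4 Optimal Number of Iterations

If all $\ell_j$ equal $L$, MIX takes $O(\sqrt{K\kappa})$ iterations. If some $\ell_j$ are small, it can take about $\kappa$. We now remove this loss.

Let $\kappa\ge16$, and set
$$b=e^{\sqrt{\ln\kappa\,\ln\ln\kappa}},\qquad H=\lceil\log_b4\kappa\rceil,\qquad\lambda_k=\frac L{b^k},\qquad\eta_k=\frac1{\lambda_k}-\frac1L,$$
$$\delta=\frac{50^{-H}}{120\,b},\qquad\Gamma=\frac{144^H}{\delta^2},\qquad N=\Big\lceil4\sqrt b\,\ln\frac{4\sqrt b}\delta\Big\rceil.$$

The procedure $\mathrm{Move}_k(x,u)$ returns a point at which $\Phi_k(x)=x+\eta_k\nabla f(x)$ has increased by approximately $u$. It does so by running accelerated gradient descent, with each step executed by $\mathrm{Move}_{k-1}$. The recursion is in the spirit of Catalyst [17] and recursive preconditioning [18]. Gradient differences are accumulated as in SARAH [19].

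Let $\mathrm{Diff}_k(x',x)$ be the following unbiased estimate of $\nabla f(x')-\nabla f(x)$. The contributions of $R$ and of the shared entries are exact. The contribution of each independent entry is kept with probability $\min\{1,\Gamma q_{ij}\sqrt{\mu/\lambda_k}\}$, independently, and divided by this probability.

**Algorithm 2 (MOVE).** Repeat $x\leftarrow\mathrm{Move}_H(x,-\eta_H\nabla f(x))$, where:

- $\mathrm{Move}_0(x,u)$ makes each block $j$ active independently with probability $p_j=\min\{1,\Gamma\sqrt{\ell_j/L}\}$. It returns $x+\sum_{j\text{ active}}u_j/p_j$.
- $\mathrm{Move}_{k+1}(x,u)$ sets $x^0=x$, $y^0=v^0=\Delta^0=0$ and $\sigma=(b-1)/\lambda_k$. It returns $x^N$, where for $t=0,\dots,N-1$,
$$\begin{aligned}y^{t+1}&=v^t-\tfrac1b\,(v^t-u+\sigma\Delta^t),&v^{t+1}&=y^{t+1}+\tfrac{\sqrt b-1}{\sqrt b+1}(y^{t+1}-y^t),\\x^{t+1}&=\mathrm{Move}_k(x^t,\,v^{t+1}-v^t),&\Delta^{t+1}&=\Delta^t+\mathrm{Diff}_k(x^{t+1},x^t).\end{aligned}$$

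Only the points $x^t$ are formed explicitly. The vectors $u,y^t,v^t,\Delta^t$ are stored as formal linear combinations of gradients at known points. Block $j$ of such a vector is evaluated only when $\mathrm{Move}_0$ activates $j$.

**Theorem 2.** Let Assumption 1 hold and let $q$ be admissible. There is $A=\exp O(\sqrt{\ln\kappa\,\ln\ln\kappa})$, with an absolute implied constant, such that MOVE is $\varepsilon$-accurate after at most $A\sqrt\kappa\ln\frac1\varepsilon$ iterations, with
$$\mathbb EN_{ij}\le A\,q_{ij}\ln\tfrac1\varepsilon\qquad\text{for all }i,j.$$

## 5 Lower Bounds

Call a randomized method *$Q$-bounded* if it starts at $0$, makes at most $Q$ queries, and its queries and output have norm at most $Q$. The number $Q$ is arbitrary and affects only the dimension of the hard problems. These problems satisfy Assumption 1 and have $f(0)-f^*=1$.

**Theorem 3.** There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for all $Q$ and all $\varepsilon\le\varepsilon_0$.

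(i) If $\kappa_i(S)\ge C$, there is a random problem on which every $\varepsilon$-accurate $Q$-bounded method has
$$\max_{j\in S}\mathbb EN_{ij}\ge c\sqrt{\kappa_i(S)}\,\ln\tfrac1\varepsilon.$$

(ii) If also $\varepsilon\le(n2^m)^{-2}$, one random problem serves all such pairs $(i,S)$ at once.

(iii) Suppose there are $\gamma_1,\dots,\gamma_n\ge0$ with mean $1$ and $\gamma_i\ell_j\le L_i(\{j\})$ for all $i,j$. Then (i) and (ii) hold with $R=0$.

(iv) If $\kappa\ge C$, there is a random problem on which every such method takes at least $c\sqrt\kappa\ln\frac1\varepsilon$ iterations in expectation.

Part (ii) shows that adapting the counts to the problem at hand does not help in the worst case. The condition in (iii) holds in the setting of Corollary 2 whenever $\ell_j\le\frac1n\sum_iL_i$, which is no restriction if $R=0$.

The hard problem is a chain in the style of [20], hidden by random directions as in [16]. Each link of the chain has a key with one piece in each block of $S$, and only worker $i$ can reveal the pieces. A convex gate keeps the next link hidden until more than half of the key, by weight, is known.

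We can now return to the sampling ratios of [1]. Say that ratios $\tau_{ij}\in(0,1]$ *permit iteration complexity $T$* if $\tau_{ij}T\ge1$ and, for all small $\varepsilon$, some method is $\varepsilon$-accurate on the whole class within $T\ln\frac1\varepsilon$ iterations, with $\mathbb EN_{ij}\le\tau_{ij}T\ln\frac1\varepsilon$. We consider methods that are $Q$-bounded on the hard problems for some $Q$ independent of the dimension, as both of ours are.

**Corollary 3.** The least iteration complexity permitted by $\tau$ lies between $\Omega(T^*)$ and $\kappa^{o(1)}T^*$, where
$$T^*=\max\Big\{\sqrt\kappa,\ \max_{i,S}\frac{\max\{1,\sqrt{\kappa_i(S)}\}}{\max_{j\in S}\tau_{ij}}\Big\}.$$

The upper bound is Theorem 2 with $q=T^*\tau$. The lower bound is Theorem 3, together with $\tau_{ij}T\ge1$ when a condition number is below $C$.

## References

[1] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: the issue and how to fix it. arXiv:1901.09437.

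[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC 2017.

[3] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT 2020.

[4] F. Hanzely, D. Kovalev, P. Richtárik. Variance reduced coordinate descent with acceleration. ICML 2020.

[5] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364.

[6] F. Hanzely, P. Richtárik. One method to rule them all: variance reduction for data, parameters and many new methods. arXiv:1905.11266.

[7] M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. NeurIPS 2021.

[8] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.

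[9] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML 2016.

[10] O. Fercoq, P. Richtárik. Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim. 25, 2015.

[11] F. Hanzely, P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354.

[12] T. Zhao, M. Yu, Y. Wang, R. Arora, H. Liu. Accelerated mini-batch randomized block coordinate descent method. NeurIPS 2014.

[13] Z. Shen, H. Qian, T. Mu, C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. IJCAI 2017.

[14] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. 82, 2022.

[15] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

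[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[17] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS 2015.

[18] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. 35, 2014.

[19] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

[20] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## A Future Work

- We do not know whether the factors $\sqrt K$ and $\kappa^{o(1)}$ can be removed.
- The optimal counts remain open for blocks of small dimension, and for $R=0$ when the condition of Theorem 3(iii) fails.

## B Proofs for Section 3

### B.1 Useful lemmata

**Lemma 1.** If $\phi$ is convex and $c$-smooth along $S$, then $\|(\nabla\phi(y)-\nabla\phi(x))_S\|^2\le2c\,D_\phi(y,x)$.

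*Proof.* The function $\psi=D_\phi(\cdot,x)$ is nonnegative, so $0\le\psi(y)+\langle\nabla\psi(y),v_S\rangle+\frac c2\|v_S\|^2$. Minimize over $v$. ∎

**Lemma 2.** The constants can be lowered so that Assumption 2 holds and the class of problems is unchanged.

*Proof.* Let a convex $\phi$ be $c(S)$-smooth along every $S$. Define $\hat c(S)$ as the maximum of $\omega(S)$ over all $\omega\ge0$ with $\omega(S')\le c(S')$ for every $S'$. Then $\hat c\le c$, and $\hat c$ has the property required of $L_i$.

Let $g=\nabla\phi(y)-\nabla\phi(x)\ne0$. By Lemma 1, $\omega_j=\|g_j\|^2/(2D_\phi(y,x))$ is feasible, so $\|g_S\|^2\le2\hat c(S)D_\phi(y,x)$. Exchanging $x$ and $y$ and adding gives $\|g_S\|^2\le\hat c(S)\langle g,y-x\rangle$. If $y-x$ is supported on $S$, this yields $\|g_S\|\le\hat c(S)\|y-x\|$. Hence $\phi$ is $\hat c(S)$-smooth along $S$.

Apply this to each $f_i$. Applied to $f-\frac\mu2\|\cdot\|^2$, it shows that $L$ can be capped at $\mu+\sum_j(\ell_j-\mu)$. Finally, cap each $\ell_j$ at $L$. ∎

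**Lemma 3.** Let $q$ be admissible and $s\in\mathcal Q$. Let $S_{is}$ be the set of $j$ for which $(i,j)$ is independent and $q_{ij}=s$. If $S_{is}\neq\emptyset$, then $L_i(S_{is})\le n\mu s^2$. Consequently,
$$\frac1{n^2}\sum_i\|(\nabla f_i(w)-\nabla f_i(x))_{S_{is}}\|^2\le2\mu s^2D_f(w,x).$$

*Proof.* Condition (2) gives $\mu s^2\ge\min\{L_i(S_{is})/n,\min_{j\in S_{is}}\ell_j\}$. By the definition of an independent entry, the second term exceeds $\mu s^2$. This proves the first claim. The second follows from Lemma 1 and $\frac1n\sum_iD_{f_i}\le D_f$. ∎

**Lemma 4.** Let $\phi$ be $c_j$-smooth along each block $j$, and let $\xi$ have independent mean-zero blocks. Then $\mathbb E\phi(x+\xi)\le\phi(x)+\frac12\sum_jc_j\mathbb E\|\xi_j\|^2$.

*Proof.* Add the blocks one at a time. At each step, the linear term has conditional mean zero. ∎

### B.2 Proof of Theorem 1

We have $\theta\le\frac14$, $p_j\le\frac12$ and $2\theta\le r_s\le\frac12$. Hence $\beta\ge0$ and $\beta_s\ge\frac{3r_s}{4K}$. Put $\gamma_j=p_j/(4K\ell_j)$. Then
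$$\gamma_jp_j=\theta^2/\mu,\qquad L\gamma_j\le\tfrac12,\qquad\ell_j\gamma_j/p_j\le\tfrac12.$$
Write $F=f-f^*$ and $Z=\frac\mu2\|z-x^*\|^2$, and condition on the past. For the analysis, define $g_j$ for inactive blocks too. The blocks of $\hat g$ are independent, with $\mathbb E\hat g_j=\mathbb Eg_j=\nabla_jf(x)$ and $\mathbb E\|\hat g_j\|^2=\mathbb E\|g_j\|^2/p_j$.

Lemma 4 at the point $\mathbb Ey^+$, followed by $L$-smoothness, gives
$$\mathbb Ef(y^+)\le f(x)-\tfrac34\sum_j\gamma_j\|\nabla_jf(x)\|^2+\tfrac14\sum_j\gamma_j\mathbb E\|g_j\|^2.\tag{3}$$

The point $z^+$ minimizes the $(1+\theta)\mu$-strongly convex function $u\mapsto\frac\mu2\|u-z\|^2+\theta\langle\hat g,u-z\rangle+\frac{\theta\mu}2\|u-x\|^2$. Its minimum is at least $-\frac{\theta^2}{2\mu}\|\hat g\|^2$. Comparing with $u=x^*$, we get
$$(1+\theta)\mathbb EZ^+\le Z+\theta\langle\nabla f(x),x^*-z\rangle+\tfrac{\theta\mu}2\|x-x^*\|^2+\tfrac12\sum_j\gamma_j\mathbb E\|g_j\|^2.\tag{4}$$

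The sums over $j$ in (3) and (4) add up to a variance. Since $s_j/s=p_j/r_s$, Lemma 3 bounds it by
$$\tfrac34\sum_j\gamma_j\mathbb E\|g_j-\nabla_jf(x)\|^2\le\sum_s\frac{3\theta^2s^2}{2r_s}D_f(w_s,x)=\sum_s\frac{3r_s}{8K}D_f(w_s,x)\le\sum_s\beta_sD_f(w_s,x).$$

Step 1 gives $\theta(x^*-z)=\theta(x^*-x)+\beta(y-x)+\sum_s\beta_s(w_s-x)$. We apply strong convexity to the first term, convexity to the second, and the definition of $D_f$ to the rest. Adding (3) and (4) then yields
$$\mathbb E[F(y^+)+(1+\theta)Z^+]\le Z+\beta F(y)+\sum_s\beta_sF(w_s).$$

Define $\Psi=F(y)+(1+\theta)Z+\frac1K\sum_sF(w_s)$. We have $\mathbb EF(w_s^+)=r_sF(y)+(1-r_s)F(w_s)$, and
$$\beta+\sum_s\frac{r_s}K\le1-\frac\theta2,\qquad\beta_s+\frac{1-r_s}K=\frac{1-\theta/2}K,\qquad1\le\Big(1-\frac\theta2\Big)(1+\theta).$$
Therefore $\mathbb E\Psi^+\le(1-\theta/2)\Psi$. Strong convexity gives $\Psi^0\le4F(x^0)$, which proves the rate.

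In $t$ iterations, a shared entry is read $p_jt\le2\sqrt K\theta q_{ij}t$ times in expectation. An independent entry is read at most $1+4\sqrt K\theta q_{ij}t$ times in expectation, including the snapshots. Take $t=\lceil\frac2\theta\ln\frac4\varepsilon\rceil$. ∎

### B.3 Proof of Corollary 1

By Assumption 2, $L_i$ is monotone and subadditive. If $S$ contains a block outside $J_i$, that block verifies (2). Otherwise the last element of $S$ does.

Conversely, round an admissible budget up to powers of two. Let $J_i$ consist of the independent entries of worker $i$, in increasing order of budget. If $j\in S_{is}$, Lemma 3 gives $L_i(J_i^{\le j})\le n\mu\sum_{s'\le s}s'^2\le\frac43n\mu s^2$. The total loss is at most $2\sqrt{4/3}<3$. ∎

## C Proofs for Section 4

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $\vartheta=b^{-1/2}$ and $\delta_k=50^k\delta$. Note that $\delta\le\delta_k\le1/(120b)$ for $0\le k\le H$.

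### C.1 Useful lemmata

Let $h_k(X)=\min_x\{f(x)+\|x-X\|^2/(2\eta_k)\}$ be the Moreau envelope, with $h_0=f$.

**Lemma 5.** The function $h_k$ is convex, $\lambda_k$-smooth, and $\ell_j$-smooth along block $j$. Moreover, $\nabla h_k(\Phi_k(x))=\nabla f(x)$ and $D_f(x',x)\le D_{h_k}(\Phi_k(x'),\Phi_k(x))$.

*Proof.* The conjugate of $h_k$ is the conjugate of $f$ plus $\frac{\eta_k}2\|\cdot\|^2$. It is $1/\lambda_k$-strongly convex, so $h_k$ is $\lambda_k$-smooth. For $X=\Phi_k(x)$, the minimum is attained at $x$. Hence $\nabla h_k(X)=\nabla f(x)$ and $h_k(X)=f(x)+\frac{\eta_k}2\|\nabla f(x)\|^2$.

Using $x+v$ as a candidate at $X+v$ gives $D_{h_k}(X+v,X)\le D_f(x+v,x)$, which proves block smoothness. Finally, substitution gives
$$D_{h_k}(\Phi_k(x'),\Phi_k(x))=D_f(x',x)+\tfrac{\eta_k}2\|\nabla f(x')-\nabla f(x)\|^2.\qquad∎$$

For a $1$-strongly convex function $P$ with minimizer $v^*$, and points $y,v$, define the standard potential of accelerated gradient descent:
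$$\Psi(P;y,v)=P(y)-P(v^*)+\tfrac12\|z-v^*\|^2,\qquad z=v+(v-y)/\vartheta.$$

**Lemma 6.** Suppose $P$ is also $b$-smooth. Let $g=\nabla P(v)$, $y^+=v-g/b$ and $v^+=y^++\frac{1-\vartheta}{1+\vartheta}(y^+-y)$. With $\Psi=\Psi(P;y,v)$,
$$\Psi(P;y^+,v^+)\le(1-\vartheta)\Psi,\qquad\|g\|\le4\sqrt{b\Psi},\qquad\|v^+-v\|\le6\vartheta\sqrt\Psi.$$

*Proof.* Substitution shows that $z^+=(1-\vartheta)z+\vartheta v-\vartheta g$. Hence
$$\tfrac12\|z^+-v^*\|^2\le\tfrac{1-\vartheta}2\|z-v^*\|^2+\tfrac\vartheta2\|v-v^*\|^2-\langle g,(1-\vartheta)(v-y)+\vartheta(v-v^*)\rangle+\tfrac{\|g\|^2}{2b}.$$
Add $P(y^+)\le P(v)-\|g\|^2/(2b)$. Convexity between $v$ and $y$, and strong convexity between $v$ and $v^*$, give the first claim.

Next, $\|z-y\|\le2\sqrt\Psi$, so $\|v-y\|\le2\vartheta\sqrt\Psi$. By the first claim, the same bound holds for $\|v^+-y^+\|$. The other two claims follow from $\|g\|\le\sqrt{2b\Psi}+b\|v-y\|$ and $v^+-v=(v^+-y^+)-g/b$. ∎

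**Lemma 7.** If $P,\tilde P$ are $1$-strongly convex and $\|\nabla\tilde P-\nabla P\|\le\zeta$ everywhere, then $\Psi(\tilde P;y,v)^{1/2}\le\Psi(P;y,v)^{1/2}+2\zeta$.

*Proof.* The minimizers are at distance at most $\zeta$. The optimality gaps $a,\tilde a$ at $y$ satisfy $\tilde a\le a+\zeta\|y-\tilde v^*\|\le a+\zeta\sqrt{2\tilde a}$. Thus $\sqrt{\tilde a}\le\sqrt a+\sqrt2\,\zeta$. Apply the triangle inequality in $\mathbb R^2$. ∎

The next lemma splits the error of a move into two parts. The first may be long, but it barely affects $h_k$. The second is short.

**Lemma 8.** Fix $x,u$ and $k\le H$, and let $x^+=\mathrm{Move}_k(x,u)$. Let $u_{(1)},u_{(2)},\dots$ be the vectors passed to $\mathrm{Move}_0$ during this call, and let $\xi$ be the sum of their sparsification errors. Define $r$ by
$$\Phi_k(x^+)=\Phi_k(x)+u+\xi+r.$$
Then
$$\mathbb E\sum_a\|u_{(a)}\|^2\le(144\vartheta)^k\|u\|^2,\qquad\|r\|_{L^2}\le\delta_k\|u\|.\tag{5}$$
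Moreover, $\mathbb E\xi=0$, and for every fixed $X$,
$$\mathbb ED_{h_k}(X+\xi,X)\le\tfrac12\delta^2\lambda_k\|u\|^2,\qquad\|\nabla h_k(X+\xi)-\nabla h_k(X)\|_{L^2}\le\delta\lambda_k\|u\|.\tag{6}$$

*Proof.* We first show that (5) implies (6). Given the past, the $a$-th sparsification error has independent mean-zero blocks, with second moments $(1/p_j-1)\|(u_{(a)})_j\|^2$. Also,
$$\min\{\ell_j,\lambda_k\}(1/p_j-1)\le\sqrt{L\lambda_k}/\Gamma=\lambda_k\vartheta^{-k}/\Gamma.$$
Applying Lemma 4 to the errors one after another gives $\mathbb ED_{h_k}(X+\xi,X)\le\frac{144^k}{2\Gamma}\lambda_k\|u\|^2$. This implies the first part of (6), and Lemma 1 gives the second.

We prove (5) by induction. For $k=0$ it holds with $r=0$. Assume the lemma for some $k<H$, and consider $\mathrm{Move}_{k+1}(x,u)$. Write $h=h_k$, $\lambda=\lambda_k$, $X^t=\Phi_k(x^t)$ and $u^t=v^{t+1}-v^t$. Let $\xi^t,r^t$ be the errors of the $t$-th inner call, and let $e^t$ be the error of the $t$-th Diff. Define
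$$P_t(v)=\tfrac12\|v-u\|^2+\sigma h(X^t-v^t+v)+\sigma\langle\Delta^t-\nabla f(x^t),v\rangle,\qquad\Psi_t=\Psi(P_t;y^t,v^t).$$
The function $P_t$ is $1$-strongly convex and $b$-smooth, with $\nabla P_t(v^t)=v^t-u+\sigma\Delta^t$. So step $t$ is exactly the step of Lemma 6 for $P_t$. Since $\nabla P_0(0)=-u$, we have $\Psi_0\le\|u\|^2$.

The function $P_{t+1}$ arises from $P_t$ by shifting the argument of $h$ by $\xi^t+r^t$ and adding $\sigma\langle e^t,v\rangle$. We bound the effect of these changes conditionally on the past before the $t$-th inner call. This fixes $P_t$, $y^{t+1}$ and $v^{t+1}$.

*The shift by $\xi^t$.* Let $P'$ be $P_t$ with this shift alone. By (6),
$$\mathbb EP'(y^{t+1})\le P_t(y^{t+1})+\tfrac b2\delta^2\|u^t\|^2.$$
The value $\min P'$ is convex in $\xi^t$, so $\mathbb E\min P'\ge\min P_t$. The minimizer moves by at most $\|\nabla P'(\arg\min P_t)\|$, whose $L^2$ norm is at most $b\delta\|u^t\|$ by (6). Hence, by Lemma 6,
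$$\big(\mathbb E\Psi(P';y^{t+1},v^{t+1})\big)^{1/2}\le\sqrt{(1-\vartheta)\Psi_t}+b\delta\|u^t\|.\tag{7}$$

*The size of $e^t$.* Put $\pi_s=\Gamma s\sqrt{\mu/\lambda}$. The values $\pi_s<1$ sum to at most $2$, because the $s$ are distinct powers of two. By Lemma 3,
$$\mathbb E[\|e^t\|^2\mid x^{t+1}]\le\sum_{s:\,\pi_s<1}\frac{2\mu s^2}{\pi_s}D_f(x^{t+1},x^t)\le\frac{4\lambda}{\Gamma^2}D_f(x^{t+1},x^t).$$
The function $D_h(\cdot,X^t)$ is nonnegative and $\lambda$-smooth, so its square root is $\sqrt{\lambda/2}$-Lipschitz. Lemma 5 and the induction hypothesis give
$$\big(\mathbb ED_f(x^{t+1},x^t)\big)^{1/2}\le\sqrt{\lambda/2}\,(\delta+1+\delta_k)\|u^t\|\le\sqrt\lambda\,\|u^t\|.$$
Therefore
$$\sigma\|e^t\|_{L^2}\le\frac{2b}\Gamma\|u^t\|\le\delta\|u^t\|.\tag{8}$$

*Contraction.* The gradients of $P_{t+1}$ and $P'$ differ everywhere by at most $b\|r^t\|+\sigma\|e^t\|$. Lemma 7, (7), (8) and the bound $\|u^t\|\le6\vartheta\sqrt{\Psi_t}$ give
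$$(\mathbb E\Psi_{t+1})^{1/2}\le(1-\vartheta/2)\sqrt{\Psi_t}+5b\delta_k\|u^t\|\le(1-\vartheta/4)\sqrt{\Psi_t}.$$
Removing the conditioning, we get $(\mathbb E\Psi_t)^{1/2}\le(1-\vartheta/4)^t\|u\|$. It follows that
$$\sum_t\|u^t\|_{L^2}\le24\|u\|,\qquad\sum_t\mathbb E\|u^t\|^2\le144\vartheta\|u\|^2.$$
With the induction hypothesis, this proves the first part of (5).

Finally, $\eta_{k+1}-\eta_k=\sigma$, so
$$\Phi_{k+1}(x^N)-\Phi_{k+1}(x)=v^N+\sum_t(\xi^t+r^t)+\sigma\Delta^N-\sigma\sum_te^t.$$
Thus $r=\nabla P_N(v^N)+\sum_t(r^t-\sigma e^t)$. By Lemma 6, (8) and the choice of $N$,
$$\|r\|_{L^2}\le\big(4\sqrt b\,e^{-\vartheta N/4}+24\delta_k+24\delta\big)\|u\|\le\delta_{k+1}\|u\|.\qquad∎$$

### C.2 Proof of Theorem 2

*Convergence.* In an outer step, $u=-\eta_H\nabla f(x)$, so $\nabla f(x^+)=\nabla h_H(x+\xi+r)$. Since $\lambda_H\le\mu/4$ and $\nabla h_H(x^*)=0$, we have $\|\nabla h_H(x)\|\le\frac\mu4\|x-x^*\|\le\frac14\|\nabla f(x)\|$. Lemma 8 and $\lambda_H\eta_H\le1$ give
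$$\|\nabla f(x^+)\|_{L^2}\le(\tfrac14+\delta+\delta_H)\|\nabla f(x)\|\le\tfrac12\|\nabla f(x)\|.$$
Hence $\lceil\log_4(\kappa/\varepsilon)\rceil$ outer steps are enough.

*Cost of an outer step.* Put $W=2\sqrt b\,(N/\sqrt b)^H$. Since $\lambda_H\ge\mu/(4b)$, there are $N^{H-k}\le W\sqrt{\lambda_k/\mu}$ calls at level $k$.

A finished call returns only an explicit point. So every vector passed to $\mathrm{Move}_0$ is a known linear combination of the outer gradient and of at most $HN$ Diff vectors, namely those created by unfinished calls. Its active blocks can be evaluated in one batch, with at most $2HN$ queries to each shared entry in those blocks. We add to the same batch the independent entries sampled since the previous batch. An outer step therefore uses:

- at most $1+W\sqrt\kappa$ iterations;
- at most $1+2HNp_jW\sqrt\kappa\le1+2HN\Gamma Wq_{ij}$ expected queries to a shared entry;
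- at most $1+\sum_{k<H}2W\sqrt{\lambda_k/\mu}\cdot\Gamma q_{ij}\sqrt{\mu/\lambda_k}=1+2H\Gamma Wq_{ij}$ expected queries to an independent entry.

We have $H=O(\sqrt{\ln\kappa/\ln\ln\kappa})$ and $N/\sqrt b=O(\ln\kappa)$. Thus $\ln(HN\Gamma W\ln\kappa)=O(\sqrt{\ln\kappa\,\ln\ln\kappa})$, as claimed. ∎

## D Proofs for Section 5

### D.1 The hard problem

Fix $i,S$ with $\kappa_i(S)\ge C=2\cdot10^5$, and take $\omega$ from Assumption 2. Put
$$\Lambda=\frac{\mu\kappa_i(S)}8,\qquad\rho=\sqrt{\frac\mu\Lambda}\le\frac1{122},\qquad t_0=\Big\lfloor\frac{\ln(1/\varepsilon)}{500\rho}\Big\rfloor,\qquad M=t_0+\lceil1/\rho\rceil.$$
For $j\in S$, let $\pi_j=\omega_j/\omega(S)$ and $e_j=\sqrt{\pi_j}$. Discard from $S$ the blocks with $\pi_j=0$, and set $\pi_j=0$ outside $S$. The vector $e$ is a unit vector in $\mathbb R^S$.

In each block $j\in S$, draw unit vectors $\alpha_{tj}$ ($t\le M$) and $\zeta_{tj}$ ($t\le M+1$). They are independent, and each is uniform on the sphere of its own $D$-dimensional coordinate subspace. Define the orthonormal coordinates
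$$a_{tj}=\langle\alpha_{tj},x\rangle,\qquad z_t=\sum_{j\in S}e_j\langle\zeta_{tj},x\rangle.$$

For $\delta\ge0$, the *gate* is the polyhedron
$$\mathcal K=\big\{(z,a,z'):\ z\ge-\delta,\quad a_j\le e_j(z+2\delta)\ \ \forall j\in S,\quad z'\ge2\langle e,a\rangle-z-4\delta\big\}.$$
Define the convex functions
$$B(x)=\frac\Lambda2\sum_{t=1}^M\big(z_t-\langle e,a_t\rangle-2\delta\big)_+^2,$$
$$G(x)=\frac\Lambda2\sum_{t=1}^M\operatorname{dist}^2\big((z_t,a_t,z_{t+1}),\mathcal K\big)-z_1+\frac\mu2\|x\|^2.$$
Set $f_i=nB$ and $R=G$, and let the other functions be zero.

We check Assumption 1. The vectors $\sum_{j\in S\cap S'}e_j(\zeta_{tj}-\alpha_{tj})$, for $t\le M$, are orthogonal and have squared norm $2\pi(S')$. Hence $f_i$ is smooth along $S'$ with constant $2n\Lambda\pi(S')\le L_i(S')/4$. Each $z_t$ occurs in at most two gates, so $G$ is $(2\Lambda+\mu)$-smooth. Thus $f$ is $(4\Lambda+\mu)$-smooth, and $4\Lambda+\mu\le\ell_j\le L$ for $j\in S$. Along the other blocks, $f$ is $\mu$-smooth.

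### D.2 Useful lemmata

**Lemma 9.** If $\varepsilon\le\varepsilon_0$, there is $\delta>0$, independent of $D$, such that every $x$ with $|z_t|\le\delta$ for all $t>t_0$ satisfies $f(x)-f^*\ge4\varepsilon(f(0)-f^*)$.

*Proof.* First let $\delta=0$, so that $\mathcal K$ is a cone. Put
$$\psi(z,a,z')=\tfrac\Lambda2\big[(z-\langle e,a\rangle)_+^2+\operatorname{dist}^2((z,a,z'),\mathcal K)\big].$$
For $z\ge0$, the point $(z,ze,z)$ lies in $\mathcal K$, so $\psi(z,ze,z')\le\frac\Lambda2(z-z')^2$. Conversely,
$$z-z'=2(z-\langle e,a\rangle)+(2\langle e,a\rangle-z-z'),$$
and the last bracket is at most $\sqrt6$ times the distance to $\mathcal K$. The Cauchy–Schwarz inequality gives $\psi\ge\frac\Lambda{20}(z-z')_+^2$.

Let $V_t(z)\ge0$ be the minimum, subject to $z_t=z$, of
$$\frac\mu2\sum_{s=t}^{M+1}z_s^2+\sum_{s=t}^M\Big[\psi(z_s,a_s,z_{s+1})+\frac\mu2\|a_s\|^2\Big].$$
By homogeneity, $V_t(z)=\nu_tz^2$ for $z\ge0$. The choice $z_s=(1-\rho)^{s-t}$, $a_s=z_se$ shows that $\nu_t\le\frac{3\mu}{2\rho}$. Minimizing $V_1(z)-z$ gives $z_1^*=1/(2\nu_1)$ and $f(0)-f^*=\nu_1(z_1^*)^2$.

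Suppose $z_t^*>0$ and $z_{t+1}^*=(1-\Delta)z_t^*$ with $\Delta>0$. Compare the optimal continuation with the choice $a_t=z_t^*e$, $z_{t+1}=z_t^*$. This gives
$$\tfrac\Lambda{20}\Delta^2+\nu_{t+1}(1-\Delta)_+^2\le\tfrac\mu2+\nu_{t+1}.$$
Hence $(\Delta/\rho)^2\le10+60\Delta/\rho$, and so $\Delta\le61\rho\le\frac12$. By induction, $z_t^*\ge e^{-122\rho M}z_1^*$ for all $t$.

If $z_t=0$ for all $t>t_0$, strong convexity now gives
$$f(x)-f^*\ge\frac\mu{2\rho}e^{-244\rho M}(z_1^*)^2\ge\tfrac13e^{-488}\sqrt\varepsilon\,(f(0)-f^*).$$
For small $\varepsilon_0$, this is at least $8\varepsilon(f(0)-f^*)$.

For $\delta>0$, the gate is the same cone translated by $\delta(-1,e,-1)$. So the coordinates $z_t^*$ and the value $f(0)-f^*$ are continuous in $\delta$, and they do not depend on $D$. The claim follows for small $\delta$. ∎

A *state* is a pair $(t,U)$ with $U\subseteq S$ and $\pi(U)\le\frac12$. In this state, the *known* vectors are all $\zeta_{sj}$ with $s\le t$, all $\alpha_{sj}$ with $s<t$, and the $\alpha_{tj}$ with $j\in U$. A point $x$ is *blind* if $|\langle v,x\rangle|\le\delta\min_{j\in S}e_j$ for each unknown vector $v$. At a blind point, the unknown coordinates satisfy $|z_s|\le\delta$ and $|a_{sj}|\le e_j\delta$.

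**Lemma 10.** At a blind point, $\nabla G(x)-\mu x$ is a combination of known vectors. The block $\nabla_jB(x)$ is a combination of known vectors and $\alpha_{tj}$.

*Proof.* The terms of $B$ with index $s>t$ have zero gradient, because $z_s-\langle e,a_s\rangle\le2\delta$. This proves the second claim.

Gates with $s<t$ involve only known vectors. For gate $t$, let $\mathcal K_U\supseteq\mathcal K$ be defined by $z\ge-\delta$ and the constraints on $a_j$ for $j\in U$ only. Let $(z,a,z')$ be the projection of $(z_t,a_t,z_{t+1})$ onto $\mathcal K_U$. This projection leaves the unknown coordinates unchanged. Since $z\ge-\delta$, we have $a_j\le e_j\delta\le e_j(z+2\delta)$ for $j\notin U$. Moreover,
$$2\langle e,a\rangle\le2\pi(U)(z+\delta)+2\delta\le z+3\delta\le z+z'+4\delta.$$
So this point lies in $\mathcal K$, and it is therefore also the projection onto $\mathcal K$. The gradient of the squared distance thus vanishes in the unknown coordinates.

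For $s>t$, the same computation with $U=\emptyset$ shows that $(z_s,a_s,z_{s+1})\in\mathcal K$. ∎

### D.3 Proof of Theorem 3

The rescaling $f\mapsto a^2f(\cdot/a)$ preserves all constants. We may therefore ignore the normalization $f(0)-f^*=1$, at the price of changing $Q$ by a factor independent of $D$.

**(i)** Start in state $(1,\emptyset)$. After each batch, add to $U$ every $j\in S$ for which $(i,j)$ was queried. If $\pi(U)$ then exceeds $\frac12$, advance to $(t+1,\emptyset)$. Stop updating at $t=M+1$, when every vector is known. Treat the output as one more query.

Each answer is a multiple of the query point plus a combination of the hidden vectors. Its coefficients depend only on the inner products of those vectors with the query point. Consider the *simulated* run in which we delete from each answer the vectors that are still unknown after the update. By Lemma 10, it agrees with the real run as long as every query is blind in the state in which it is submitted.

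Fix a hidden vector $v$, and condition on the other vectors and on the seed. While $v$ is unknown, the simulated queries depend on $v$ only through its inner products with earlier queries. Apply Gram–Schmidt to their components in the subspace of $v$. By rotational invariance, the coordinates of $v$ in the resulting basis are distributed as the first coordinates of a uniform unit vector. So the projection of $v$ onto their span has expected squared norm at most $(Q+1)/D$.

The queries have norm at most $Q$. By Markov's inequality and a union bound over $v$, for large $D$ all queries are blind with probability at least $\frac34$.

An $\varepsilon$-accurate method has relative error below $4\varepsilon$ with probability at least $\frac34$. By Lemma 9, with probability at least $\frac12$ the state therefore advances at least $t_0$ times. Each advance takes at least one iteration and increases $\sum_j\pi_jN_{ij}$ by more than $\frac12$. Thus
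$$\max_{j\in S}\mathbb EN_{ij}\ge\sum_j\pi_j\mathbb EN_{ij}\ge t_0/4,\qquad\mathbb E[\text{iterations}]\ge t_0/2.\tag{9}$$
Since $t_0=\Omega(\sqrt{\kappa_i(S)}\ln\frac1\varepsilon)$, this proves (i).

**(ii)** Build the problem of (i) for every eligible pair, with accuracy $\sqrt\varepsilon$, and rescale so that the initial gaps are equal. Take their direct sum, using separate coordinates inside each block. Direct sums preserve Assumption 1.

There are at most $n2^m$ summands, so an $\varepsilon$-accurate method has accuracy $n2^m\varepsilon\le\sqrt\varepsilon$ on each. Apply (i) to each summand, regarding the others as part of the seed. This costs a factor $2$ in $c$ and replaces $\varepsilon_0$ by its square.

**(iii)** Set $R=0$ and add $\gamma_{i'}G$ to every $f_{i'}$. The objective is unchanged. If $S'$ contains some $j\in S$, then $\gamma_{i'}G$ is smooth along $S'$ with constant
$$\gamma_{i'}(2\Lambda+\mu)\le\gamma_{i'}\ell_j/2\le L_{i'}(S')/2.$$
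Otherwise its constant is $\gamma_{i'}\mu\le L_{i'}(S')$, and $B$ is constant along $S'$. So Assumption 1 holds. Only queries to entry $(i,j)$ involve $\nabla_jB$, and the proofs of (i) and (ii) apply unchanged.

**(iv)** Take the construction of Sec. D.1 with a single block and $\Lambda=L/8$. The convex function $\phi=B+G-\frac\mu2\|\cdot\|^2$ is $L/2$-smooth. Let $\sigma_j=(\ell_j-\mu)/\sum_{j'}(\ell_{j'}-\mu)$. Identify each block with the domain of $\phi$, set all $f_i=0$, and put
$$R(x)=\phi\Big(\sum_j\sqrt{\sigma_j}\,x_j\Big)+\frac\mu2\|x\|^2.$$
Assumption 1 holds because $L/2\le L-\mu\le\sum_j(\ell_j-\mu)$.

The map $x\mapsto\sum_j\sqrt{\sigma_j}\,x_j$ does not increase norms or objective values, and the two problems have the same minimum. It turns a method for this problem into an equally accurate method for the single-block problem, with the same number of iterations and at most twice as many queries. The second bound in (9) completes the proof. ∎
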